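\documentclass[a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\eps}{\epsilon}
\newcommand{\NP}{\ensuremath{\mathtt{NP}}}
\newcommand{\PP}{\ensuremath{\mathtt{P}}}
\newcommand{\PPAD}{\ensuremath{\mathtt{PPAD}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\sbf}{\mathbf{s}}
\newcommand{\pbf}{\mathbf{p}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\zbf}{\mathbf{z}}

\begin{document}

\title{Approximating the Best Approximate Equilibrium in Planar Polymatrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how well the social welfare of the best $\eps$-Nash equilibrium can
be approximated in planar polymatrix games with a constant number $m\ge4$ of
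actions per player. Deligkas, Fearnley and Savani proved that computing this value
exactly is \NP-hard for every $\eps$. In the first part we show that, for
$\eps<1/2$, every constant ratio above $\eps/(1-\eps)$ is \NP-hard to achieve. In
the second part we achieve every constant ratio below $\min\{1,\eps/(1-\eps)\}$
in polynomial time, on any class of graphs that excludes a fixed minor. So, unless
$\PP=\NP$, there is a PTAS exactly when $\eps\ge1/2$. If the benchmark is the best
\emph{exact} equilibrium, then the threshold moves to $1/4$, where the optimal
ratio jumps from $1/2$ to $1$. We find an equilibrium, and not only a value, when
$\eps\ge1/2$, and on planar graphs whenever $\eps>\frac14(1-\frac1m)$. The second
bound is new even if welfare is ignored. Well-supported equilibria have no such
threshold: for each $\eps<1$, every constant ratio is \NP-hard once $m$ is a large
enough constant.
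\end{abstract}

\section{Introduction}

A \emph{polymatrix game} has a player on each vertex of a graph and a bimatrix game
on each edge. A player must use one strategy on all incident edges, and collects the
total of the resulting payoffs, which is scaled to lie in $[0,1]$. In an
\emph{$\eps$-Nash equilibrium} ($\eps$-NE) nobody can gain more than $\eps$ by
deviating. In an \emph{$\eps$-well-supported Nash equilibrium} ($\eps$-WSNE) the same
holds for each action that is actually played. Such equilibria always exist, but they
can differ greatly in quality.

\paragraph{\bf Constrained approximate equilibria.}
Deligkas, Fearnley and Savani~\cite{DFS17} studied approximate equilibria with high
social welfare, among other constraints. They showed that maximising welfare over the
$\eps$-NE is \NP-hard for every $\eps$, even on planar graphs. They also gave an
approximation scheme for graphs of bounded treewidth with few actions per player.

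These two results use different standards. The hardness result is about the exact
optimum. The algorithm may lose a little welfare, and it competes only with equilibria
whose regret is smaller than that of its output. This leads to our question:
\emph{how much of the planar hardness survives when we allow the same slack?}

For many problems, Baker's technique~\cite{Baker} turns an algorithm for bounded
treewidth into a polynomial-time approximation scheme (PTAS) for planar graphs, by giving
up on a small fraction of the vertices. An equilibrium cannot give up on any player.
Repairing one player's strategy may upset the neighbours, and the damage may spread
through the whole graph.

\paragraph{\bf Our contribution.}
We find exactly when the damage can be contained. Let $\OPT_\eps$ be the largest welfare
of an $\eps$-NE, and fix $0\le\alpha\le\eps<1$. We say that an algorithm \emph{achieves
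ratio $c$} if it outputs a number $v$ with
\[ c\cdot\OPT_\alpha\;\le\;v\;\le\;\OPT_\eps . \]
The case $\alpha=\eps$ is ordinary approximation of $\OPT_\eps$. Define
\[
\rho(\alpha,\eps)=
\begin{cases}
\dfrac{1-\sqrt{1-4(1-\alpha)\eps}}{2(1-\alpha)} &
 \text{if }\alpha<\frac12\text{ and }\eps\le\frac{1}{4(1-\alpha)},\\[2ex]
1 & \text{otherwise.}
\end{cases}
\]
When $\rho<1$, we show that every constant ratio above $\rho$ is \NP-hard on planar
bipartite games with four actions and bounded degree (Theorem~\ref{thm:hard}).
Conversely, for any constant number $m$ of actions, every constant ratio below $\rho$ can be
achieved in polynomial time on graphs that exclude a fixed minor, whatever their degree
(Theorem~\ref{thm:value}). A minor-closed class of unbounded treewidth contains all planar
graphs~\cite{RS86}. So, for $m\ge4$, the optimal ratio is $\rho$ on every proper
minor-closed class of unbounded treewidth. Table~\ref{tab} lists the main cases.

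\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Benchmark} & \textbf{Optimal ratio} & \textbf{PTAS exactly when}\\
\hline\hline
Best $\eps$-NE & $\min\{1,\frac{\eps}{1-\eps}\}$ & $\eps\ge\frac12$\\
\hline
Best exact NE & $\frac{1-\sqrt{1-4\eps}}{2}$ if $\eps\le\frac14$, else $1$ & $\eps>\frac14$\\
\hline
Best $\alpha$-NE, $\alpha<\frac12$ & $\rho(\alpha,\eps)$ & $\eps>\frac1{4(1-\alpha)}$\\
\hline
\end{tabular}
\medskip
\caption{The supremum of the ratios achievable in polynomial time for $\eps$-NE of planar
games with a constant number $m\ge4$ of actions, assuming $\PP\ne\NP$.}
\label{tab}
\end{table}

The algorithm of Theorem~\ref{thm:value} certifies that a good $\eps$-NE exists, but does
not find it. We also find one, with the same ratio, in two cases: when $\eps\ge\frac12$
(Theorem~\ref{thm:half}), and when the graph is planar and $\eps>\frac14(1-\frac1m)$
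(Theorem~\ref{thm:planar}). In particular, a $\frac14$-NE of a planar game with constantly
many actions can be found in polynomial time.

The same constructions give two further results. For $\eps$-WSNE the slack does not help: for
every $\eps<1$, and a large enough constant number of actions, every constant ratio is
\NP-hard, even against the best exact equilibrium (Theorem~\ref{thm:wsne}). For the restricted
support problem of~\cite{DFS17}, the version for $\eps$-NE with an exact benchmark has its
threshold at $\frac14$ on planar games with a constant number $m\ge4$ of actions
(Theorem~\ref{thm:support}).

The formula for $\rho$ has a simple explanation. Take an $\alpha$-NE, force every player
to keep weight $t$ on it, and let the remaining weight go to best responses. The regret is
then at most
\[ f(t)=t\,(\alpha t+1-t)=t-(1-\alpha)t^2 . \]
Our algorithms set $t=0$ where the graph is cut, and raise $t$ slowly with the distance from
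the cut. They can continue until $f(t)$ reaches $\eps$ or $t$ reaches $1$, and this
happens at $t=\rho$. Our reduction builds games in which this barrier cannot be crossed.

\paragraph{\bf Related work.}
The closest work is~\cite{DFS17}. From it we borrow the action Out, which always pays $1$ and
whose use spreads through the game, and the dynamic program over rounded payoff vectors.
Related dynamic programs were given by Barman, Ligett and Piliouras~\cite{BLP15} and by Ortiz
and Irfan~\cite{OI16}.

Without constraints, finding an $\eps$-NE of a polymatrix game is \PPAD-hard for a small
constant $\eps$~\cite{R15}, and indeed for $\eps<2\sqrt{73}-17\approx0.088$ with two
actions~\cite{DFHM}. The best guarantees that we know of for planar games are those for general
graphs: $\frac12+\delta$, by Deligkas, Fearnley, Savani and Spirakis~\cite{DFSS}, and $0.191$ for
two actions, by Kanellopoulos and Melissourgos~\cite{KM26}. On planar graphs we lower these to
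less than $\frac14$ for constant $m$, and to $\frac18+\delta$ for two actions.

For bimatrix games, Austrin, Braverman and Chlamt\'a\v{c}~\cite{ABC13} find a $\frac12$-NE with
the welfare of the best exact equilibrium, and show that going below $\frac12$ is as hard as
finding a hidden clique. Czumaj, Fasoulakis and Jurdzi\'nski~\cite{CFJ15} compare the welfare of
$\eps$-NE with the unconstrained optimum. In that setting the difficulty comes from the number of
actions, and in ours it comes from the graph.

Forcing weight on a given profile and letting the rest equilibrate is a classical device. It
appears in Selten's perturbed games~\cite{Selten} and Harsanyi's tracing
procedure~\cite{Harsanyi}. Here we let the weight vary across the graph. The proof of
Theorem~\ref{thm:half} adapts Conitzer's analysis of fictitious play~\cite{Con09}. Mezei, Wrochna
and \v{Z}ivn\'y~\cite{MWZ} extend Baker's technique to hard constraints that admit a safe default
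value. Equilibrium conditions have no such value.

\section{Preliminaries}

A game has an interaction graph $G=(V,E)$ with $n$ players, and $N(i)$ is the set of neighbours of
$i$. Each player has $m\ge2$ actions; players with fewer are padded with duplicates. For $j\in N(i)$,
a rational $m\times m$ matrix $A_{ij}$ gives the payoffs of $i$ against $j$. Under a mixed profile
$\sbf$, the payoff vector of $i$ is $\pbf_i(\sbf)=\sum_{j\in N(i)}A_{ij}s_j$, and the social welfare
is $\SW(\sbf)=\sum_i s_i\cdot\pbf_i(\sbf)$. We assume that $\pbf_i(\sbf)\in[0,1]^m$ for all $\sbf$.
Our hard instances also meet the stricter convention of~\cite{DFS17}, in which each player can
receive both $0$ and $1$.

We may assume that every $A_{ij}$ is non-negative. To arrange this for an action $a$ of $i$, subtract
from row $a$ of each $A_{ij}$ its minimum entry, and add the sum of these minima, which is
non-negative, to row $a$ of one of the matrices. No payoff vector changes. The neighbours choose their
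actions independently, so $\sum_j\max_bA_{ij}(a,b)\le1$. Hence
\begin{equation}\label{eq:mass}
\textstyle\sum_{j\in N(i)}A_{ij}v_j\in[0,d]^m
\quad\text{whenever } v_j\ge0\text{ and }\|v_j\|_1\le d\text{ for all }j .
\end{equation}

The \emph{regret} of a strategy $q$ against a vector $p$ is $\reg(q,p)=\max p-q\cdot p$. It is affine
in $q$. If $c\ge0$ and the entries of $e$ lie in an interval of length $d$, then
\begin{equation}\label{eq:reg}
\reg(q,cp+e)\le c\cdot\reg(q,p)+d .
\end{equation}
A profile is an $\eps$-NE if $\reg(s_i,\pbf_i(\sbf))\le\eps$ for all $i$. It is an $\eps$-WSNE if this
bound holds for every action in $\supp(s_i)$.

Throughout, $0\le\alpha\le\eps<1$ and $0<\delta<1$ are rational constants, and
$\rho=\rho(\alpha,\eps)$. Solving the quadratic shows that $\rho$ is the least $t\in[0,1]$ with
$f(t)=\eps$, or $1$ if there is none. In particular, $f<\eps$ on $[0,\rho)$.

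\section{Hardness of approximation}

We encode a monotone Boolean circuit $C$ as a game. The inputs of $C$ are \emph{literals} ``$x=a$'',
where $x$ is a variable and $a$ is one of its possible values. The gates are AND and OR gates, with two
inputs and one output, and copy gates, with one input and at most two outputs. Each literal feeds at most
one gate, and each variable is used. We write $\beta=1-\alpha$.

\paragraph{\bf Construction.}
A \emph{signal} $\sigma$ is a set of actions of one player, and $\val(\sigma)$ is the probability that
this player plays in $\sigma$. A player is adjacent to the owners of its input signals. We use four types
of player.
\begin{itemize}
\item A \emph{variable player} has one action for each value, paying $1$, and a dummy action paying $0$.
The literal ``$x=a$'' is the signal $\{a\}$.
\item A \emph{selector} with inputs $\sigma_1,\dots,\sigma_k$ has actions $\mathrm{On}_l$ paying
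$\beta\cdot\val(\sigma_l)$, for $1\le l\le k$, and an action Out paying $1$. Its outputs are sets of On
actions. Unless we say otherwise, its only output is the set of all of them. So selectors with one and
two inputs serve as copy and OR gates.
\item A \emph{conjunction player} with inputs $\sigma_1,\sigma_2$ has an action On paying $0$, and actions
$\mathrm{Out}_l$ paying $1-\beta\cdot\val(\sigma_l)$, for $l=1,2$. Its output is $\{\mathrm{On}\}$. It
serves as an AND gate.
\item An \emph{observer} of $\sigma$ has a single action, which pays $\val(\sigma)$.
\end{itemize}
These are polymatrix payoffs, since a constant term can be placed on any incident edge. Each player has
minimum payoff $0$ and maximum payoff $1$.

Draw $C$ in the plane, with one point for each variable and gate, with all wires running from left to right,
and with polynomially many crossings, each between two wires. Put a player at each point. Replace each crossing,
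say of $\sigma$ and $\sigma'$, by the following six players.
\begin{itemize}
\item $P$ copies $\sigma$, $P'$ copies $\sigma'$, and $W$ is the conjunction of their outputs.
\item The selector $M_1$ has On actions $a$ and $c$, whose inputs come from $P$ and $W$ respectively.
\item The selector $M_2$ has On actions $a$ and $c$, whose inputs are the signals $\{a\}$ and $\{c\}$ of $M_1$.
It has a third On action $b$, whose input comes from $P'$.
\item The selector $M_3$ has On actions $a,b,c$, whose inputs are the signals $\{a\},\{b\},\{c\}$ of $M_2$. Its
output $\{a,c\}$ continues the wire of $\sigma$, and its output $\{b,c\}$ continues the wire of $\sigma'$.
\end{itemize}
Next, subdivide with a copy selector every edge that is not incident to a player $M_2$. Each such edge carries a
single signal.

Finally, attach to the output of $C$ a path of $K+N$ copy selectors, called the \emph{tail}, and give each of the
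last $N$ of them $r$ observers. Call the resulting game $G(C)$. Let $q_0$ be the value of the output of $C$, and let
$q_k$ be the value of the output of the $k$th tail player. For $k>K$, this player and its observers together receive
\begin{equation}\label{eq:tail}
\beta q_kq_{k-1}+(1-q_k)+rq_k\;=\;1+\beta q_kq_{k-1}+(r-1)q_k .
\end{equation}

\paragraph{\bf Correctness.}
We first record the shape of the game, and deal with satisfiable circuits.

\begin{lemma}\label{lem:yes}
The game $G(C)$ is planar and bipartite. Apart from the variable players, every player has at most four actions and
degree at most $\max(3,r+2)$. If $C$ is satisfiable, then $G(C)$ has an $\alpha$-NE in which $q_k=1$ for all $k$.
\end{lemma}

For the converse, suppose that $\rho<1$. Put $\theta=\frac1{2\beta}\in[\frac12,1)$ and $h(q)=\eps/(1-\beta q)$. In
an $\eps$-NE, a copy selector whose input has value $q\le\theta$ has an output of value at most $h(q)$. So a signal
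that starts at or below $\theta$ stays there, and the tail pushes the bound down towards $\rho$.

\begin{lemma}\label{lem:no}
Suppose that $\rho<1$, that the variables are Boolean, and that $C$ is unsatisfiable. Then every $\eps$-NE of $G(C)$
has $q_k\le h^k(\theta)\le\theta$ for all $k$. Moreover, the iterates $h^k(\theta)$ converge to $\rho$.
\end{lemma}

With enough observers, the welfare is governed by the values on the tail.

\begin{theorem}\label{thm:hard}
Suppose that $\rho<1$. Given a game and a number $u$, it is \NP-hard to distinguish $\OPT_\alpha\ge u$ from
$\OPT_\eps<(\rho+\delta)u$, even for planar bipartite games with at most four actions per player and degree
$O(1/\delta)$. For degree $3$, the same holds with $\rho+\delta$ replaced by some constant less than $1$.
\end{theorem}

\paragraph{\bf Well-supported equilibria.}
In an $\eps$-WSNE, an input of value less than $1-\eps$ switches an On action off completely. If we use variables with
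larger domains, then this gives hardness for every non-trivial $\eps$.

\begin{theorem}\label{thm:wsne}
For every $\eps<1$ there is a constant $m$ such that, for every $\delta>0$, the following is \NP-hard for planar bipartite
games with $m$ actions and bounded degree. Given $u$, distinguish the case where some exact NE has welfare at least $u$
from the case where every $\eps$-WSNE has welfare less than $\delta u$.
\end{theorem}

\section{Constrained equilibria in planar and minor-free games}

In this section $m$ is a constant and $H$ is a fixed graph. The exponents of our running times depend on $m$, $H$,
$\alpha$, $\eps$ and $\delta$. We begin with two tools.

\paragraph{\bf Hedging.}
A player will sometimes have to choose a strategy when part of the payoff vector is still unknown. For $d\ge0$ define
\[ R_d(q,p)=\max_b\big(p_b+d(1-q_b)\big)-q\cdot p . \]
Then $R_0=\reg$. If $e\in[0,d]^m$ then $e_b-q\cdot e\le d(1-q_b)$ for every $b$, and so
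\begin{equation}\label{eq:hedge}
\reg(q,p+e)\le R_d(q,p).
\end{equation}

\begin{lemma}\label{lem:hedge}
For $d>0$, let $Q_d(p)$ be the Euclidean projection of $p/d$ onto the simplex. Then $Q_d$ is continuous, it can be computed
in polynomial time, and $R_d(Q_d(p),p)\le(1-\frac1m)d$.
\end{lemma}

\paragraph{\bf Bounded treewidth.}
A \emph{system} on $U\subseteq V$ gives each $i\in U$ numbers $d_i,r_i\in[0,1]$ and a map
$\pi_i(\sbf)=c_i+\sum_{j\in N(i)\cap U}B_{ij}s_j$. The vectors $c_i$ and matrices $B_{ij}$ are non-negative, and $\pi_i$ takes
values in $[0,1]^m$. A system may also restrict the support of each $s_i$ to a given set. Its \emph{objective} $F$ is a
non-negative combination of $1$, the terms $s_i(a)$, and the terms $s_i(a)s_j(b)$ for edges $ij$ of $G[U]$. A profile on $U$ is
an \emph{$\eta$-solution} if it obeys the support restrictions and
\[ R_{d_i}(s_i,\pi_i(\sbf))\le r_i+\eta\qquad\text{for all }i\in U . \]
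The next lemma adapts the dynamic program of~\cite{DFS17} to give a multiplicative guarantee.

\begin{lemma}\label{lem:dp}
Fix $w$ and $\eta\in(0,1]$. For systems in which $G[U]$ has treewidth at most $w$, there is a polynomial-time algorithm that
either fails or returns an $\eta$-solution $\sbf$. If $\sbf^*$ is any $0$-solution, then the algorithm does not fail, and
$F(\sbf)\ge(1-\eta)F(\sbf^*)$.
\end{lemma}

\subsection{An algorithm to approximate the optimal welfare}

\paragraph{\bf Ramps.}
Fix a rational $\tau\in(0,1]$ and a positive integer $L$, and let $\eta=1/L$. The \emph{influence} of a set $X$ on a player $i$ is
\[ I(i,X)=\sum_{j\in N(i)\cap X}\;\sum_a\max_bA_{ij}(a,b), \]
so $I(i,V)\le m$. A \emph{ramp} consists of a set $S\subseteq V$ and weights $t_i\in[0,\tau]$ that vanish on $S$, such that every
player with $t_i>0$ satisfies
\[ I(i,X_i)\le\eta,\qquad\text{where } X_i=S\cup\{j:t_j<t_i-\eta\}. \]
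Its \emph{core} is the set of players with $t_i=\tau$. A \emph{cover} is a list of constantly many ramps, such that each graph $G-S$
has treewidth bounded by a constant, and each player lies in the core of at least a $1-\eta/2$ fraction of the ramps.

On planar graphs there is a simple cover. Choose a root in each component, and let $\ell(i)$ be the distance of $i$ from its root. Let
$M=8L^2$. For each $o\in\{0,\dots,M-1\}$, let $D(i)$ be the distance from $\ell(i)$ to the set $o+M\mathbb{Z}$, and put
\begin{equation}\label{eq:planar}
S=\{i:D(i)=0\},\qquad t_i=\tau\cdot\min\{1,\;\eta\max(D(i)-L,0)\}.
\end{equation}
In other minor-free graphs one vertex may be adjacent to all others, so distances are of no use. There we measure the distance from $S$ by
influence.

\begin{lemma}\label{lem:cover}
If $G$ is planar, then the ramps in~\eqref{eq:planar} form a cover. If $G$ has no $H$ minor, then a cover can be found in polynomial time.
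\end{lemma}

\paragraph{\bf Candidates and extensions.}
Fix a ramp. A profile $\zbf$ is a \emph{candidate} if
\[ \reg\Big(z_i,\sum_{j\in N(i)\setminus S}A_{ij}z_j\Big)\le\alpha+2\eta\qquad\text{whenever }t_i>0 . \]
Its \emph{core welfare} $F(\zbf)$ is the sum of $z_i\cdot A_{ij}z_j$ over all ordered pairs of adjacent core players. A candidate ignores $S$,
so we can find a good one by dynamic programming.

\begin{lemma}\label{lem:cand}
Given a cover, we can find in polynomial time one of its ramps, together with a candidate $\zbf$ for it, such that
$F(\zbf)\ge(1-\eta)^2\,\OPT_\alpha$.
\end{lemma}

A profile $\xbf$ \emph{extends} $\zbf$ if $x_j\ge t_jz_j$, coordinate by coordinate, for all $j$. Equivalently, $x_j=t_jz_j+(1-t_j)y_j$ for some
profile $\ybf$. The key property of a ramp is that the forced part causes little regret, whatever $\ybf$ is.

\begin{lemma}\label{lem:extend}
If $\xbf$ extends a candidate $\zbf$, then
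\[ t_i\cdot\reg(z_i,\pbf_i(\xbf))\le f(t_i)+5\eta\quad\text{for all }i,
\qquad\text{and}\qquad
\sum_{i\in\mathrm{core}}z_i\cdot\pbf_i(\xbf)\ge\tau F(\zbf). \]
\end{lemma}

\paragraph{\bf The algorithm.}
We take $\tau$ just below $\rho$, compute a candidate, and output $\tau F(\zbf)$. Nash's theorem supplies a profile $\ybf$ that consists of best
responses, and the resulting extension is an $\eps$-NE with at least this much welfare.

\begin{theorem}\label{thm:value}
For $H$-minor-free games with a constant number of actions, a number $v$ with $(\rho-\delta)\OPT_\alpha\le v\le\OPT_\eps$ can be computed in
polynomial time.
\end{theorem}

\subsection{Finding the equilibrium}

To output an equilibrium, we must replace the appeal to Nash's theorem. When $\eps\ge\frac12$ we have $\rho=1$, and it is enough to build $\ybf$ in
$m$ rounds of hedging.

\begin{theorem}\label{thm:half}
Let $\eps\ge\frac12$. For $H$-minor-free games with a constant number of actions, an $\eps$-NE with welfare at least $(1-\delta)\OPT_\eps$ can be found
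in polynomial time.
\end{theorem}

\paragraph{\bf Walls.}
On planar graphs we can reach smaller values of $\eps$. The ramps in~\eqref{eq:planar} vanish on a band around $S$. In this band we build a \emph{wall},
which is a second forced profile whose weight rises from $0$ at the edge of the band to $1$ on $S$. The wall hedges against all unforced play, so at weight
$t$ it causes regret about $(1-\frac1m)t(1-t)$. The strategies on $S$ are then completely fixed, and the game that remains has bounded treewidth.

\begin{theorem}\label{thm:planar}
Let $m$ be a constant and let $\eps>\frac14(1-\frac1m)$. For planar games with $m$ actions, an $\eps$-NE with welfare at least $(\rho-\delta)\OPT_\alpha$
can be found in polynomial time.
\end{theorem}

Taking $\alpha=0$ gives the following.

\begin{corollary}
For planar games with a constant number $m$ of actions, we can find in polynomial time a $(\frac14-\frac1{4m}+\delta)$-NE. We can also find a
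$(\frac14+\delta)$-NE whose welfare is at least $1-\delta$ times that of every exact NE.
\end{corollary}

\paragraph{\bf Restricted support.}
Problem~4 of~\cite{DFS17} asks for an equilibrium in which player~1 uses only actions from a given set $T$. It is shown there to be \NP-complete for $\eps$-WSNE
for all $\eps\in(0,1)$, and the authors expect that for $\eps$-NE it is hard only below some constant. For the gap version of the problem on planar graphs, this
is what happens.

\begin{theorem}\label{thm:support}
Let $\alpha<\frac12$. Consider the problem of distinguishing games where some $\alpha$-NE has $\supp(s_1)\subseteq T$ from games where no $\eps$-NE does. If
$\eps\le\frac1{4(1-\alpha)}$, then it is \NP-hard for planar bipartite games with degree $3$ and four actions. If $\eps>\frac1{4(1-\alpha)}$, then it can be solved
in polynomial time for $H$-minor-free games with a constant number of actions.
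\end{theorem}

\section{Further work}

Two gaps remain. First, we obtain only a value, and not an equilibrium, when $\eps\le\frac14(1-\frac1m)$ on planar graphs, and when $\eps<\frac12$ on other minor-free
classes. What is the smallest $\eps$ for which an $\eps$-NE of a planar game can be found efficiently? Second, our reduction needs four actions. Can the ratio $\rho$ be
beaten when the players have two or three?

\appendix

\section{Proof of Lemma~\ref{lem:yes}}

\begin{proof}
A crossing gadget consists of the cycle $P,W,P',M_2,M_1$, the chord $WM_1$, and the edge $M_2M_3$. This graph is outerplanar, and both outgoing wires leave from
$M_3$, so it can be drawn in a small disc around the crossing. Counting the four wires, each of its six players has degree $3$. After the subdivision, the subdividing
players and the players $M_2$ form one side of a bipartition. The tail and the observers form a pendant tree, which preserves planarity and bipartiteness. A selector has
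at most three inputs, so the bounds on degrees and actions follow.

Given a satisfying assignment, we define a pure profile from left to right, in which each wire of $C$ has value $1$ if it is true and $0$ if it is false. Variable players
play their assigned values. A copy or OR selector plays an On action whose input has value $1$ if there is one, and plays Out otherwise. A conjunction player plays On if both
inputs have value $1$, and otherwise plays $\mathrm{Out}_l$ for an input of value $0$. In a crossing gadget, $(M_1,M_2,M_3)$ play
\begin{itemize}
\item $(c,c,c)$ if both wires are true,
\item $(a,a,a)$ if only $\sigma$ is true,
\item $(\mathrm{Out},b,b)$ if only $\sigma'$ is true,
\item $(\mathrm{Out},\mathrm{Out},\mathrm{Out})$ if neither is true.
\end{itemize}
In each case the two outputs have the correct values. Hence $q_k=1$ for all $k$.

A selector that plays an On action receives $\beta$, and so has regret $\alpha$. A conjunction player that plays On receives $0$, while its other actions pay $1-\beta=\alpha$.
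Observers have no regret, and every other player receives $1$.
\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:no}}\label{app:no}

\begin{proof}
The wires run from left to right, so the dependencies between signals are acyclic. Given any set of literals that are declared true, we can therefore give every signal a truth value.
An output of a selector is true if at least one of its On actions has a true input. The output of a conjunction player is true if both inputs are true. The outputs of a crossing gadget
then have truth values $\sigma\vee(\sigma\wedge\sigma')=\sigma$ and $\sigma'\vee(\sigma\wedge\sigma')=\sigma'$. So these truth values agree with those in $C$.

Fix an $\eps$-NE. Set a variable to True if its player puts probability more than $\frac12$ on True, and to False otherwise. We claim that every false signal has value at most $\theta$.
A false literal has value at most $\frac12\le\theta$.

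For the induction step, let $\sigma$ be a false output. If it belongs to a selector, then every action in $\sigma$ pays at most $\beta\theta=\frac12$, while Out pays $1$. If it belongs to a
conjunction player, then On pays $0$, while some $\mathrm{Out}_l$ pays at least $1-\beta\theta=\frac12$. In both cases the player has regret at least $\val(\sigma)/2$. Since $\rho<1$ we have
$\eps\le\frac1{4\beta}$, and so $\val(\sigma)\le2\eps\le\theta$. This proves the claim. The output of $C$ is false, so $q_0\le\theta$.

The $k$th tail player has regret $q_k(1-\beta q_{k-1})\le\eps$. The map $h$ is continuous and non-decreasing on $[0,\theta]$, and $h(\theta)=2\eps\le\theta$. By induction $q_k\le h^k(\theta)$.
The sequence $h^k(\theta)$ is non-increasing, so it converges to a fixed point of $h$ in $[0,\theta]$. The equation $h(t)=t$ is equivalent to $f(t)=\eps$, and $f$ is strictly increasing on
$[0,\theta]$. So the limit is $\rho$.
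\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
Write a 3SAT formula as a monotone circuit $C$ in its literals. The variable players have three actions and degree at most $2$. Choose a constant $K$ such that $\lambda=h^K(\theta)$ is at most
$\rho+\delta/3$. Let $n_0$ be the number of players other than the last $N$ tail players and their observers, and put $u=N(r+\beta)$.

If $C$ is satisfiable, then $\OPT_\alpha\ge u$ by Lemma~\ref{lem:yes} and~\eqref{eq:tail}. If not, then Lemma~\ref{lem:no} and~\eqref{eq:tail} give
\[ \frac{\OPT_\eps}{u}\le\frac{n_0/N+1+\beta\lambda^2+(r-1)\lambda}{r+\beta}. \]
With $N=n_0$ and $r=\lceil9/\delta\rceil$, this is at most $\lambda+3/r<\rho+\delta$.

For degree $3$, take $r=1$. The bound is then at most $(n_0/N+1+\beta\theta^2)/(1+\beta)$. Since $\theta<1$, this is a constant less than $1$ when $N$ is a large enough constant multiple of $n_0$.
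\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:wsne}}

\begin{proof}
We use the following consequence of the PCP theorem and parallel repetition~\cite{ALMSS,Raz}. For every $\gamma>0$ there is a finite alphabet $\Sigma$ such that, given a list of constraints on pairs
of variables over $\Sigma$, it is \NP-hard to distinguish the case where all constraints can be satisfied from the case where every assignment satisfies less than a $\gamma$ fraction. Take
$\gamma=(1-\eps)^2$. Let $C$ be the AND, over all constraints on pairs $(x,y)$, of the OR, over the allowed pairs $(a,b)$, of $(x=a)\wedge(y=b)$. Build $G(C)$ with $\alpha=0$, $K=0$ and
$r=\lceil2/\delta\rceil$, and with $N$ equal to the number of players outside the tail and the observers. Put $u=N(r+1)$. In the first case, Lemma~\ref{lem:yes} gives an exact NE with welfare at least $u$.

In the second case, fix an $\eps$-WSNE. Declare a literal true if its value is at least $1-\eps$, and extend the truth values as in Appendix~\ref{app:no}. By induction, every false output has value $0$.
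Indeed, false inputs have value less than $1-\eps$, so each action in a false output has regret more than $\eps$.

Each variable has at most $1/(1-\eps)$ true literals. If the output of $C$ were true, then choosing a uniformly random true literal for each variable would satisfy each constraint with probability at least
$\gamma$, which is impossible. So the output is false, and $q_k=0$ for all $k$. By~\eqref{eq:tail}, the welfare is at most $2N<\delta u$.
\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:hedge}}

\begin{proof}
Projection onto a closed convex set is continuous. The projection $q=Q_d(p)$ has the form $q_b=\max(p_b-\mu,0)/d$, where $\mu$ makes the entries sum to $1$, and $\mu$ can be found by sorting $p$. So
$p_b-dq_b\le\mu$ for every $b$, with equality on $\supp(q)$. It follows that
\[ R_d(q,p)=(\mu+d)-\sum_bq_b(\mu+dq_b)=d\,(1-\|q\|_2^2)\le\Big(1-\frac1m\Big)d . \]
\qed
\end{proof}

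\section{Proof of Lemma~\ref{lem:dp}}

\begin{proof}
Let $\xi=\eta/10$ and $k=\lceil m/\xi\rceil$. A strategy is \emph{$k$-uniform} if its probabilities are multiples of $1/k$. Let $\tilde\pi_i$ be obtained from $\pi_i$ by rounding every entry of every term
$B_{ij}s_j$ down to a multiple of $\xi/n$. Then $\|\tilde\pi_i(\sbf)-\pi_i(\sbf)\|_\infty\le\xi$. For $d\le1$ and $p,p'\in[0,1]^m$, the definition of $R_d$ gives
\[ |R_d(q,p)-R_d(q',p')|\le2\|q-q'\|_1+2\|p-p'\|_\infty . \]
Say that $i$ \emph{passes} if $R_{d_i}(s_i,\tilde\pi_i(\sbf))\le r_i+8\xi$. Say that a $k$-uniform profile is \emph{accepted} if it obeys the support restrictions and all players pass. Every accepted profile is an
$\eta$-solution.

Let $\sbf^*$ be a $0$-solution. Round each entry of $(1-\xi)s_i^*$ up to a multiple of $1/k$. The total is at most $1-\xi+m/k\le1$, and we put the remaining probability on an action in $\supp(s_i^*)$. This gives a
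$k$-uniform profile $\sbf^\circ=(1-\xi)\sbf^*+\xi\sbf'$, for some profile $\sbf'$. Thus $\|s_i^\circ-s_i^*\|_1\le2\xi$ and $\|\pi_i(\sbf^\circ)-\pi_i(\sbf^*)\|_\infty\le\xi$, and so $\sbf^\circ$ is accepted. Since $F$ has
non-negative coefficients and degree at most $2$, we have $F(\sbf^\circ)\ge(1-\xi)^2F(\sbf^*)\ge(1-\eta)F(\sbf^*)$. It therefore suffices to maximise $F$ over the accepted profiles, and to fail if there are none.

Compute a nice tree decomposition of $G[U]$ of width at most $w$, with empty bags at the root and the leaves~\cite{Bod96,Kloks}. Consider a node with bag $X$, and let $Y$ be the set of players that appear below it but not
in $X$. All neighbours in $U$ of players in $Y$ lie in $X\cup Y$. A \emph{state} gives each $i\in X$ a permitted $k$-uniform strategy and a vector, which records the sum of the rounded terms $B_{ij}s_j$ over $j\in N(i)\cap Y$.
There are at most $((k+1)(n/\xi+1))^{m(w+1)}$ states. For each state, consider the permitted $k$-uniform profiles on $Y$ that produce its vectors and make every player of $Y$ pass. We store the maximum, over these profiles, of the
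sum of the terms of $F$ that involve a player of $Y$. The tables are computed from the leaves upwards.
\begin{itemize}
\item An introduced player has no neighbour in $Y$. It receives any permitted strategy and the zero vector.
\item When $i$ is forgotten, the state of the child determines $\tilde\pi_i$, so we can discard the states in which $i$ does not pass. We add the rounded terms $B_{ji}s_i$ to the vectors of the neighbours $j$ in the bag. We add to the
stored value the terms of $F$ that involve $i$ and no player forgotten earlier.
\item At a join, the two sets $Y$ are disjoint and have no edges between them. We combine states with equal strategies by adding their vectors and their values.
\end{itemize}
In each case we keep the largest value for each state. Tracing back from the root gives an optimal accepted profile, if one exists.
\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:cover}}

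\begin{proof}
In a planar graph, any $k$ consecutive breadth-first layers induce a graph of treewidth $O(k)$~\cite{Baker,Bod98}. So for the ramps in~\eqref{eq:planar}, the graph $G-S$ has treewidth $O(M)$. Along an edge, $D$ changes by at most $1$ and
$t$ changes by at most $\eta$. If $t_i>0$ then $D(i)>L$, so $i$ has no neighbour in $X_i$. Finally, a player is outside the core only if $D(i)<2L$. This holds for fewer than $4L=\eta M/2$ values of $o$.

Now suppose that $G$ has no $H$ minor. For every constant $M\ge2$, we can partition $V$ in polynomial time into $M$ sets, such that deleting any one of them leaves a graph of treewidth $O_H(M)$~\cite{DHK} (see also~\cite{DeVos}). Take
$M=2L(1+mL)^L$. For each set $S$ of the partition, define
\[ Z_0=S,\qquad Z_{k+1}=Z_k\cup\{i:I(i,Z_k)>\eta\}. \]
Let $k(i)$ be the least $k\le L$ with $i\in Z_k$, or $L+1$ if there is none. Put $t_i=\tau\eta\max(k(i)-1,0)$.

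These weights vanish on $S$. If $t_i>0$, then $k=k(i)\ge2$ and $i\notin Z_{k-1}$, so $I(i,Z_{k-2})\le\eta$. Every $j\notin Z_{k-2}$ lies outside $S$ and has $t_j\ge\tau\eta(k-2)\ge t_i-\eta$. Hence $X_i\subseteq Z_{k-2}$, and we have a ramp.
Its core is $V\setminus Z_L$.

Choose $S$ uniformly from the partition, and let $b_k=\max_i\Pr[i\in Z_k]$. Then $b_0=1/M$. The expectation of $I(i,Z_k)$ is at most $mb_k$, so Markov's inequality gives $b_{k+1}\le(1+mL)b_k$. Therefore $b_L\le\eta/2$.
\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:cand}}\label{app:cand}

\begin{proof}
For each ramp, apply Lemma~\ref{lem:dp} to the following system on $U=V\setminus S$. Let $\pi_i(\zbf)=\sum_{j\in N(i)\setminus S}A_{ij}z_j$ and $d_i=0$. Let $r_i=\min(1,\alpha+\eta)$ if $t_i>0$, and $r_i=1$ otherwise. The objective is the core
welfare. Any $\eta$-solution, completed arbitrarily on $S$, is a candidate.

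Let $\sbf^*$ be an $\alpha$-NE. If $t_i>0$ then $I(i,S)\le\eta$, so $\pi_i(\sbf^*)-\pbf_i(\sbf^*)\in[-\eta,0]^m$. By~\eqref{eq:reg}, the restriction of $\sbf^*$ to $U$ is a $0$-solution.

Now let $\sbf^*$ have welfare $\OPT_\alpha$. Each edge has both ends in the core for at least a $1-\eta$ fraction of the ramps, and all terms $s_i^*\cdot A_{ij}s_j^*$ are non-negative. So some ramp has $F(\sbf^*)\ge(1-\eta)\OPT_\alpha$. We return the
ramp and candidate with the largest core welfare.
\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:extend}}

\begin{proof}
The first claim is trivial if $t_i=0$. Otherwise, let $c=\max(t_i-\eta,0)$ and write
\[ \pbf_i(\xbf)=c\sum_{j\in N(i)\setminus S}A_{ij}z_j+e . \]
A neighbour $j\notin X_i$ contributes $A_{ij}(x_j-cz_j)$ to $e$. Since $t_j\ge c$, the vector $x_j-cz_j$ is non-negative and has total mass $1-c$. By~\eqref{eq:mass}, these contributions sum to a vector in $[0,1-c]^m$. A neighbour $j\in X_i$ contributes at
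most $\max_bA_{ij}(a,b)$ in absolute value to entry $a$, so these contributions sum to a vector in $[-\eta,\eta]^m$. By~\eqref{eq:reg},
\[ \reg(z_i,\pbf_i(\xbf))\le c(\alpha+2\eta)+1-c+2\eta\le\alpha t_i+1-t_i+5\eta . \]
Multiplying by $t_i$ proves the first claim. The second holds because the matrices are non-negative, and $x_j\ge\tau z_j$ for every core player $j$.
\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:value}}\label{app:value}

\begin{proof}
If $\rho=0$, output $0$. Otherwise fix a rational $\tau$ with $\max(0,\rho-\delta/4)<\tau<\rho$. The maximum of $f$ on $[0,\tau]$ is less than $\eps$, so we can choose $L$ such that
\begin{equation}\label{eq:eta}
\eta\le\delta/4\qquad\text{and}\qquad f(t)+6\eta\le\eps\ \text{ for all }t\in[0,\tau].
\end{equation}
Compute a ramp and a candidate $\zbf$ by Lemmas~\ref{lem:cover} and~\ref{lem:cand}, and output $v=\tau F(\zbf)$. Then $v\ge\tau(1-\eta)^2\OPT_\alpha\ge(\rho-\delta)\OPT_\alpha$.

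Consider the finite game in which each player $j$ chooses $y_j$, and $i$ receives $y_i\cdot\pbf_i(\xbf)$, where $x_j=t_jz_j+(1-t_j)y_j$. Let $\ybf$ be a Nash equilibrium of this game, so that $\reg(y_i,\pbf_i(\xbf))=0$ for all $i$. Then
$\reg(x_i,\pbf_i(\xbf))=t_i\cdot\reg(z_i,\pbf_i(\xbf))\le\eps$, by Lemma~\ref{lem:extend}. Since $y_i$ is a best response, we also have $x_i\cdot\pbf_i(\xbf)\ge z_i\cdot\pbf_i(\xbf)$. Summing over the core gives $\SW(\xbf)\ge\tau F(\zbf)$, and so $v\le\OPT_\eps$.
\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:half}}

\begin{proof}
Take $\alpha=\eps$ and $\tau=1-\delta/4$. Choose $L$ such that $6\eta\le(1-\tau)^2/(2m^2)$, which also gives $\eta\le\delta/4$. Compute a ramp and a candidate $\zbf$ by Lemmas~\ref{lem:cover} and~\ref{lem:cand}. For $k=1,\dots,m$ in turn, and for every player $i$, set
\[ p_i^k=\sum_{j\in N(i)}A_{ij}\Big(t_jz_j+\frac{1-t_j}{m}\sum_{l<k}y_j^l\Big),\qquad
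d_i^k=(1-t_i+2\eta)\,\frac{m-k+1}{m}, \]
and let $y_i^k=Q_{d_i^k}(p_i^k)$. Let $y_i=\frac1m\sum_ky_i^k$, and output the profile $x_i=t_iz_i+(1-t_i)y_i$.

We have $\pbf_i(\xbf)-p_i^k=\sum_jA_{ij}v_j$, where $v_j$ is non-negative and has mass $(1-t_j)\frac{m-k+1}{m}$. This difference lies in $[0,d_i^k]^m$. If $t_i=0$, that follows directly from~\eqref{eq:mass}. If $t_i>0$, it follows because the neighbours outside $X_i$ have
$1-t_j\le1-t_i+\eta$, and $I(i,X_i)\le\eta$. By~\eqref{eq:hedge} and Lemma~\ref{lem:hedge}, averaging over $k$ gives
\[ \reg(y_i,\pbf_i(\xbf))\le\Big(1-\frac1m\Big)\frac{m+1}{2m}(1-t_i+2\eta)=\frac12\Big(1-\frac1{m^2}\Big)(1-t_i+2\eta). \]
Together with Lemma~\ref{lem:extend} and the choice of $\eta$, this yields
\begin{align*}
\reg(x_i,\pbf_i(\xbf))&\le f(t_i)+\frac{(1-t_i)^2}{2}-\frac{(1-t_i)^2}{2m^2}+6\eta\\
&\le f(t_i)+\frac{(1-t_i)^2}{2}\;=\;\frac12+\Big(\eps-\frac12\Big)t_i^2\;\le\;\eps .
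\end{align*}
Finally, $x_i\ge\tau z_i$ on the core, so $\SW(\xbf)\ge\tau^2F(\zbf)\ge\tau^2(1-\eta)^2\OPT_\eps\ge(1-\delta)\OPT_\eps$.
\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:planar}}

\begin{proof}
Since $\eps>0$ we have $\rho>0$. Choose $\tau$ as in Appendix~\ref{app:value}. Choose $L$ such that~\eqref{eq:eta} holds and $\frac14(1-\frac1m)+3\eta\le\eps$. The algorithm has three phases.

\paragraph{\bf Phase 1.}
Apply Lemma~\ref{lem:cand} to the cover in~\eqref{eq:planar}. This gives a ramp, with its function $D$, and a candidate $\zbf$.

\paragraph{\bf Phase 2.}
The wall is the set $U=\{i:D(i)<L\}$. Each component of $G[U]$ lies in fewer than $2L$ consecutive layers, so $G[U]$ has treewidth $O(L)$. For $i\in U$ put $t_i'=1-\eta D(i)$, and consider the system with objective $0$ and
\[ \pi_i(\zbf')=\sum_{j\in N(i)\cap U}t_j'A_{ij}z_j',\qquad d_i=1-t_i'+\eta,\qquad r_i=\Big(1-\frac1m\Big)d_i . \]
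Note that $0<d_i\le1$. The map $\zbf'\mapsto(Q_{d_i}(\pi_i(\zbf')))_{i\in U}$ is continuous, so it has a fixed point by Brouwer's theorem. By Lemma~\ref{lem:hedge}, this fixed point is a $0$-solution. Hence Lemma~\ref{lem:dp} finds an $\eta$-solution $\zbf'$.

For $i\notin U$, put $t_i'=t_i$ and $z_i'=z_i$. Given any profile $\ybf$, define $x_i=t_i'z_i'+(1-t_i')y_i$. The weights $t$ vanish on $U$, so $\xbf$ extends $\zbf$. We claim that
\begin{equation}\label{eq:forced}
t_i'\cdot\reg(z_i',\pbf_i(\xbf))\le\eps-\eta\qquad\text{for all }i\text{ and all }\ybf .
\end{equation}
For $i\notin U$, this follows from Lemma~\ref{lem:extend} and~\eqref{eq:eta}. Let $i\in U$. A neighbour $j$ outside $U$ has $D(j)=L$, and so $t_j'=0=1-\eta D(j)$. Therefore
\[ \pbf_i(\xbf)=\pi_i(\zbf')+\sum_{j\in N(i)}(1-t_j')A_{ij}y_j , \]
and every neighbour satisfies $1-t_j'=\eta D(j)\le d_i$. By~\eqref{eq:mass}, the last sum lies in $[0,d_i]^m$. So~\eqref{eq:hedge} bounds the left side of~\eqref{eq:forced} by
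\[ t_i'\Big(\Big(1-\frac1m\Big)(1-t_i'+\eta)+\eta\Big)\le\frac14\Big(1-\frac1m\Big)+2\eta\le\eps-\eta . \]

\paragraph{\bf Phase 3.}
On $S$ we have $t_i'=1$, so $\xbf$ depends only on the restriction of $\ybf$ to $V\setminus S$. Consider the system on $V\setminus S$ with $\pi_i(\ybf)=\pbf_i(\xbf)$, with $d_i=r_i=0$, and with objective $\SW(\xbf)$. All of its coefficients are non-negative, and $G-S$ has bounded treewidth. As in
Appendix~\ref{app:value}, Nash's theorem gives a $0$-solution, and its objective value is at least $\tau F(\zbf)$. So Lemma~\ref{lem:dp} finds $\ybf$ such that $\reg(y_i,\pbf_i(\xbf))\le\eta$ for all $i\notin S$, and
\[ \SW(\xbf)\ge(1-\eta)\,\tau F(\zbf)\ge\tau(1-\eta)^3\,\OPT_\alpha\ge(\rho-\delta)\OPT_\alpha . \]
By~\eqref{eq:forced}, every player has regret at most $(\eps-\eta)+\eta=\eps$ under $\xbf$.
\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:support}}

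\begin{proof}
Suppose that $\eps\le\frac1{4(1-\alpha)}$, so that $\rho<1$. Build $G(C)$ from a 3SAT formula, with $K=0$ and $N=r=1$. Let player~1 be the tail player, and let $T$ contain only its On action. If $C$ is satisfiable, then Lemma~\ref{lem:yes} gives an $\alpha$-NE with $q_1=1$. If not, then Lemma~\ref{lem:no} gives
$q_1\le\theta<1$ in every $\eps$-NE.

Now suppose that $\eps>\frac1{4(1-\alpha)}=\max f$. Take $\tau=1$, and choose $L$ such that $\max f+5\eta\le\eps$. By Lemma~\ref{lem:cover}, we can find a ramp whose core contains player~1, and for which $G-S$ has bounded treewidth. Apply Lemma~\ref{lem:dp} to the system of Appendix~\ref{app:cand}, with the added
restriction $\supp(z_1)\subseteq T$. Answer ``Yes'' if and only if the algorithm does not fail.

If some $\alpha$-NE obeys the restriction, then it gives a $0$-solution, and we answer ``Yes''. Conversely, if we answer ``Yes'', then there is a candidate $\zbf$ with $\supp(z_1)\subseteq T$. Extending it by Nash's theorem, as in Appendix~\ref{app:value}, gives an $\eps$-NE $\xbf$. Since $t_1=1$, we have $x_1=z_1$.
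\qed
\end{proof}

\end{document}
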